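# A halving law for the variational free energy of Bayesian networks with measured hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** The variational free energy is commonly substituted for the Bayesian free energy of a network with hidden nodes. We study this substitution for discrete networks with Dirichlet hyperparameters at most one and a strictly positive, realizable true distribution. For every such network, its error is at least a fixed fraction of the error of the BIC, up to a term that is bounded in probability. We then show how to remove the error. Suppose that every hidden node has enough observed leaves as children and that the true tables of these leaves are generic. Then the variational free energy computed with all hyperparameters halved equals the Bayesian free energy of the original prior up to $O_p(1)$. The rest of the graph and its true parameters are arbitrary. The proof also gives the learning coefficient of these networks. One direction of the identity holds for all graphs.

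**Keywords** Bayesian networks · Variational free energy · Learning coefficient · Dirichlet hyperparameters

## 1 Introduction

The Bayesian free energy, or negative log marginal likelihood, is the standard score for comparing Bayesian networks. With hidden nodes it is hard to compute, and the Bayesian information criterion (BIC) need not approximate it. Its logarithmic term is governed by a learning coefficient that depends on the singularities of the model at the unknown true distribution (S. Watanabe 2001). This coefficient has been found for naive Bayes models with two classes (Rusakov and Geiger 2005) and for binary trees (Zwiernik 2011). For networks with several independent hidden nodes, Yamazaki and Watanabe (2003) gave an upper bound.

In practice the score is often replaced by the variational free energy (Attias 1999; Beal and Ghahramani 2003). Watanabe, Shiga and Watanabe (2009) bounded this quantity for bipartite networks. They asked how accurate the approximation is and how the hyperparameters should be chosen. Under the uniform prior their bound coincides with that of Yamazaki and Watanabe, which suggested that the two free energies are close. Agreement between two upper bounds does not settle this, however.

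Later work has clarified other cases. Zhang and Yang (2024) treated regular models and asked whether the mean-field bound recovers the learning coefficient in singular ones. Bhattacharya et al. (2020) showed that it does for models written in normal crossing coordinates. For mixtures with identifiable mixing measure, Wang and Yang (2024) obtained matching bounds on the variational free energy, and Pham et al. (2026) obtained limit laws. K. Watanabe (2012) related the two asymptotic theories in general terms.

The closest precedent for our result is found in mixtures. For a small hyperparameter $\phi_0$, an empty component costs $\phi_0\log n$ in variational learning and $(\phi_0/2)\log n$ in Bayesian learning. This can be seen by comparing the variational results above with Rousseau and Mengersen (2011) and Yamazaki and Kaji (2013). The general Bayesian theory of mixtures assumes second-order identifiability, which already fails for naive Bayes models. It also does not cover interacting hidden nodes.

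In this paper we show that the factor of two is a law for networks. Let $F_\alpha$ and $\overline F_\alpha$ be the Bayesian and variational free energies under hyperparameters $\alpha$, all at most one, and let the true distribution be positive and realizable. Our main theorem states that

$$F_\alpha=\overline F_{\alpha/2}+O_p(1)$$

whenever the hidden nodes are measured by enough observed leaves with generic tables. The hidden nodes may be connected in any way. Their true tables may contain unused states, zeros and ineffective edges. The right-hand side is the minimum of the usual variational objective. Unlike the singular BIC (Drton and Plummer 2017), it requires no knowledge of learning coefficients. Its error is also of smaller order than the $O_p(\sqrt{\log n})$ guarantee of the more general WBIC (S. Watanabe 2013).

Sections 2–4 introduce the networks and the two free energies. Section 5 states the results, and Sects. 6 and 7 prove them. Section 8 discusses their consequences and limits, and Sect. 9 concludes.

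## 2 Bayesian networks

Consider a finite directed acyclic graph in which node $v$ has $T_v\ge2$ states. Some nodes are observed and the others are hidden. A *row* $r$ consists of a node $v$ and a configuration of its parents. It carries a probability vector $\omega_r=(\omega_e)_{e\in r}$ with $T_r=T_v$ *entries*. The parameter $\omega$ ranges over a product of simplices of dimension $d=\sum_r(T_r-1)$. We write $P_\omega$ for the law of all nodes and $p_\omega$ for the law of the observed nodes.

For any joint law $P$, let $P(r)$ be the probability of the parent configuration of $r$. Let $P(e)$ be the probability that, in addition, the node takes the state corresponding to $e$. A row is *reachable* under $\omega$ if $P_\omega(r)>0$.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and $c,C$ are positive constants that may change from line to line. Replacing the tables one node at a time gives

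$$\|P_\omega-P_{\omega'}\|\le\sum_r P_{\omega'}(r)\,\|\omega_r-\omega'_r\|.\tag{1}$$

Under the prior $\varphi_\alpha$, the rows are independent Dirichlet vectors with hyperparameters $\alpha_e>0$. Put

$$k_r(\omega)=\#\{e\in r:\omega_e>0\}-1+\sum_{e\in r:\ \omega_e=0}\alpha_e .$$

For fixed $\omega'$, integration of the Dirichlet density gives

$$\varphi_\alpha\{\|\omega_r-\omega'_r\|\le\delta\}\asymp\delta^{k_r(\omega')}\qquad(0<\delta\le1).\tag{2}$$

The *cost* $\kappa_\alpha(\omega)$ is the sum of $k_r(\omega)$ over the reachable rows. The part due to the rows of node $v$ is denoted by $\kappa_{\alpha,v}(\omega)$.

We call the network *measured* if some observed leaves, called *indicators*, are divided into *blocks* $g$ with two properties. All indicators in block $g$ have the same parent set $G_g$, and every hidden node belongs to some $G_g$. The sets $G_g$ may overlap. The remaining nodes, hidden or observed, form the *core*, whose graph is arbitrary.

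For a measured network we write $\omega=(a,b)$, where $a$ contains the core tables and $b$ the indicator tables. Let $Y$ be the configuration of the observed core nodes and $Z_g$ that of $G_g$. For a set $J$ of indicators, put $M(J)=\sum_{j\in J}(T_j-1)$, and let $M_g$ be its value for the whole block $g$. The networks of Watanabe et al. (2009) have one block and a core of hidden nodes without edges.

## 3 Bayesian learning

Let $X_1,\dots,X_n$ be observations with empirical distribution $\hat p$, and let $\hat H$ be the entropy of $\hat p$. The Bayesian free energy and the BIC are

$$F_\alpha=-\log\int\prod_{i=1}^np_\omega(X_i)\,\varphi_\alpha(d\omega),\qquad F_{\rm BIC}=\frac d2\log n-\max_\omega\sum_{i=1}^n\log p_\omega(X_i).$$

For a strictly positive distribution $p_0$, define

$$S=-\sum_{i}\log p_0(X_i),\qquad \chi_n=1+n\|\hat p-p_0\|^2,\qquad V(\epsilon)=\varphi_\alpha\{\|p_\omega-p_0\|\le\epsilon\}.$$

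Under independent sampling from $p_0$, the expectation of $\chi_n$ is bounded. An error of at most $C\chi_n$ is therefore bounded both in mean and in probability. Also,

$$0\le S-n\hat H=n\,\mathrm{KL}(\hat p\|p_0)\le C\chi_n.\tag{3}$$

The following lemma is a standard comparison between volume and free energy.

**Lemma 1** *If $V(\epsilon)\ge c\epsilon^k$ on $(0,1]$, then $F_\alpha\le S+\frac k2\log n+C\chi_n$. If $V(\epsilon)\le C\epsilon^k$ on $(0,1]$, then $F_\alpha\ge S+\frac k2\log n-C\chi_n$.*

*Proof* Put $t=p_\omega/p_0-1$. This function is bounded and satisfies $\sum p_0t=0$. The log likelihood ratio is $\ell=n\sum\hat p\log(1+t)$.

If $\|p_\omega-p_0\|\le cn^{-1/2}$ with $c$ small, then $\log(1+t)\ge t-t^2$ gives $\ell\ge-C\chi_n$. This proves the first claim.

For every $\omega$, the inequality $\log(1+t)\le t-ct^2$ gives

$$\ell\le n\sum(\hat p-p_0)(t-ct^2)-cn\sum p_0t^2\le C\chi_n-c'n\|p_\omega-p_0\|^2 .$$

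If $V(\epsilon)\le C\epsilon^k$, the prior mean of $\exp(-c'n\|p_\omega-p_0\|^2)$ is at most $Cn^{-k/2}$. This proves the second claim. □

We use one fact from singular learning theory. If $p_0$ is realizable, there are $\lambda>0$ and an integer $m\ge1$ such that

$$V(\epsilon)\asymp\epsilon^{2\lambda}(\log 1/\epsilon)^{m-1}\qquad(\epsilon\to0).\tag{4}$$

These are the learning coefficient and its multiplicity (S. Watanabe 2009). The usual proof allows real hyperparameters. One applies resolution of singularities (Atiyah 1970) simultaneously to $\sum_x(p_\omega(x)-p_0(x))^2$ and all the $\omega_e$. Then $V(\epsilon)$ is comparable to a finite sum of integrals $\int_{[0,1]^d}1\{u^k\le\epsilon\}u^h\,du$ with real $h_i>-1$, which gives (4).

## 4 Variational Bayesian learning for Bayesian networks

Let $Z^n$ denote the hidden variables of the sample. The variational free energy is

$$\overline F_\alpha=\min_{Q,\psi}\ E_{Q(Z^n)\psi(\omega)}\left[\log\frac{Q(Z^n)\psi(\omega)}{P_\omega(X^n,Z^n)\varphi_\alpha(\omega)}\right].$$

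The difference $\overline F_\alpha-F_\alpha$ is the Kullback information from the optimal variational posterior to the Bayesian posterior.

For a joint law $P$ with observed marginal $\hat p$, put $n_r=nP(r)$ and $n_e=nP(e)$, and define

$$\Lambda_e=\log\frac{1+n_r}{1+n_e}\quad(e\in r),\qquad D(P)=n\min_\omega\mathrm{KL}(P\|P_\omega),$$

$$\Pi_\alpha(P)=\sum_r\frac{T_r-1}2\log(1+n_r)+\sum_e\Big(\alpha_e-\frac12\Big)\Lambda_e .$$

The next lemma is a two-sided form of the Stirling calculation in Watanabe et al. (2009).

**Lemma 2** *Uniformly over samples and sample sizes,*

$$\overline F_\alpha=n\hat H+\min_P\{D(P)+\Pi_\alpha(P)\}+O(1).$$

*Proof* Given $Q$, set $P(x,z)=n^{-1}\sum_i1\{X_i=x\}Q(Z_i=z)$. The minimum over $\psi$ equals

$$-H(Q)-\log\int\prod_e\omega_e^{n_e}\,\varphi_\alpha(d\omega),$$

where $H$ denotes entropy. Subadditivity and concavity give $H(Q)\le n(H(P)-\hat H)$. For each $P$, equality is attained by $Q=\prod_iP(z_i|X_i)$.

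The integral is a product of ratios of gamma functions. For fixed $s>0$ and uniformly in $x\ge0$,

$$\log\Gamma(x+s)=x\log x-x+(s-\tfrac12)\log(1+x)+O(1).$$

Hence the negative logarithm of the integral is $-\sum_en_e\log(n_e/n_r)+\Pi_\alpha(P)+O(1)$. The first term equals $nH(P)+D(P)$. □

## 5 Main results

We use the following conditions.

**(A1)** The true distribution $p_0$ is strictly positive and equals $p_\omega$ for some $\omega$.

**(A2)** All hyperparameters satisfy $0<\alpha_e\le1$.

The first two theorems apply to every graph. Theorem 1 involves no true distribution. It says that halving the hyperparameters almost preserves the bound $F_\alpha\le\overline F_\alpha$ when the model fits the data.

**Theorem 1** *Assume (A2) and let $\delta>0$. There is a constant $C$, depending only on the network, $\alpha$ and $\delta$, such that every sample with $\min_x\hat p(x)\ge\delta$ satisfies*

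$$F_\alpha\le\overline F_{\alpha/2}+d\log\big(1+\overline F_{\alpha/2}-n\hat H\big)+C.$$

For a fixed true distribution the logarithmic correction can be dropped. Define

$$\kappa_\alpha=\min\{\kappa_\alpha(\omega):p_\omega=p_0\}.$$

**Theorem 2** *Assume (A1) and (A2), and put $\theta=\min_e\alpha_e/d$. There is a constant $C$ such that, for every $n$ and every sample,*

$$\Big|\overline F_{\alpha/2}-S-\frac{\kappa_\alpha}2\log n\Big|\le C\chi_n,\tag{5}$$

$$F_\alpha\le\overline F_{\alpha/2}+C\chi_n,\tag{6}$$

$$\overline F_\alpha-F_\alpha\ge\theta\,|F_{\rm BIC}-F_\alpha|-C\chi_n.\tag{7}$$

By (7), the unmodified variational free energy has bounded error only where the BIC already does. The main theorem shows that (6) can be reversed for measured networks.

Fix a true core parameter $a^*$, and let $R_g$ be the number of values of $Z_g$ that have positive probability. Call $a'$ a *relabelling* of $a^*$ if there are permutations $\sigma_g$ of the configurations of $G_g$ such that

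$$\mathrm{Law}_{a'}\big(Y,(\sigma_gZ_g)_g\big)=\mathrm{Law}_{a^*}\big(Y,(Z_g)_g\big).\tag{8}$$

Let $\gamma$ be the smallest cost of a relabelling, computed in the core network.

**(A3)** The network is measured. Each block $g$ contains disjoint sets $A_1,A_2,J_1,J_2$ with $\prod_{j\in A_i}T_j\ge R_g$ for $i=1,2$. Let $\theta_g$ be the minimum of $1$ and the hyperparameters of the block, and put

$$c_g=\theta_g\min\{M(J_1),M(J_2)\}.$$

One of the following holds.

- (a) For every block, $c_g>\gamma$.
- (b) There is one block for each hidden node $g$, with $G_g=\{g\}$, and $c_g>\gamma_g$. Here $\gamma_g$ is the maximum over relabellings $a'$ of $\sum_v\kappa_{\alpha,v}(a')$, where $v$ runs over $g$ and its children in the core.

Under (A2), the cost of a table is at most its number of parameters. Also, $R_g$ is at most the number of configurations of $G_g$. Condition (A3) can thus be guaranteed without knowing $a^*$.

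Alternative (b) does not depend on the size of the network. For example, with the uniform prior, twelve binary indicators per node suffice for a chain of binary hidden nodes of any length. Four indicators per block suffice if they have enough states.

**Theorem 3 (Main result)** *Let $a^*$ be any core parameter under which every value of $Y$ has positive probability, and assume (A3). For Lebesgue almost every $b^*$, the following hold with $p_0=p_{(a^*,b^*)}$, for every $n$ and every sample, with a constant $C$ independent of both. First,*

$$\kappa_\alpha=\sum_gR_gM_g+\gamma,\qquad\Big|F_\alpha-S-\frac{\kappa_\alpha}2\log n\Big|\le C\chi_n.\tag{9}$$

*The learning coefficient is $\kappa_\alpha/2$ and has multiplicity one. Second, if (A2) also holds, then*

$$\big|F_\alpha-\overline F_{\alpha/2}\big|\le C\chi_n.\tag{10}$$

We give three consequences. The first shows that the block structure need not be assumed when there are many leaves.

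**Corollary 1** *For all $K$, $T$ and $\alpha_0\in(0,1]$, there is an $N_0$ with the following property. Take any network on $K$ nodes, with any true tables under which its observed nodes have a positive joint law. Attach observed leaves with arbitrary parent sets among these nodes, so that each hidden node has at least $N_0$ of them as children. Suppose that all nodes have at most $T$ states and all hyperparameters lie in $[\alpha_0,1]$. Then (10) holds for almost every choice of the true leaf tables.*

**Corollary 2** *Assume (A2) and (A3)(b), with a common hyperparameter $\alpha_v$ for the entries of node $v$. Suppose that the true network uses a fixed set of $S_v$ states of $v$, each with positive probability in every reachable row. Let $S_v=T_v$ for observed nodes. Then, for almost every $b^*$, both $F_\alpha$ and $\overline F_{\alpha/2}$ equal $S+\lambda\log n+O_p(1)$, where*

$$\lambda=\frac12\sum_v\big\{S_v-1+\alpha_v(T_v-S_v)\big\}\prod_{u\in\mathrm{pa}(v)}S_u .$$

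The last corollary concerns the model of Watanabe et al. (2009). It has $K$ independent hidden nodes, each of which is a parent of every observed node. The hyperparameters are $\phi_0$ for hidden nodes and $\xi_0$ for observed nodes. The true network uses $S_k$ of the $T_k$ states of node $k$. Write $R=\prod_kS_k$, and let $M$ be $M(J)$ for the set of all observed nodes.

**Corollary 3** *Let $\phi_0,\xi_0\le1$. Suppose that the observed nodes contain disjoint sets $A_1,A_2,J_1,J_2$ with $\prod_{j\in A_i}T_j\ge R$ and $\xi_0M(J_i)>\sum_k(T_k-1)$ for $i=1,2$. Then, for almost every true parameter with the given $S_k$, both $F_\alpha$ and $\overline F_{\alpha/2}$ equal $S+\lambda\log n+O_p(1)$, where*

$$\lambda=\frac12\Big\{MR+\sum_k(S_k-1)\Big\}+\frac{\phi_0}2\sum_k(T_k-S_k).\tag{11}$$

## 6 Proofs of Theorems 1 and 2

### 6.1 Preliminary estimates

Fix $P$, write $D=D(P)$, and let $e_r$ be an entry of row $r$ with the largest count. Since $\Lambda_{e_r}$ is bounded,

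$$2\Pi_{\alpha/2}(P)=\sum_r\sum_{e\in r\setminus\{e_r\}}\big\{\alpha_e\log(1+n_r)+(1-\alpha_e)\log(1+n_e)\big\}+O(1).\tag{12}$$

Under (A2), every summand is nonnegative.

Define $\tilde\omega_e=(1+n_e)/(T_r+n_r)$, with joint law $\tilde P$ and observed law $\tilde p$. The minimum defining $D$ is attained at $\omega_e=n_e/n_r$ in the rows with $n_r>0$. Hence

$$n\,\mathrm{KL}(P\|\tilde P)\le D+\sum_{r:\,n_r>0}n_r\log(1+T_r/n_r)\le D+C.\tag{13}$$

For any event $E$, the Hellinger bound gives $(\sqrt{P(E)}-\sqrt{\tilde P(E)})^2\le\mathrm{KL}(P\|\tilde P)$. Therefore

$$\frac1{C(1+D)}\le\frac{1+n\tilde P(E)}{1+nP(E)}\le C(1+D).\tag{14}$$

### 6.2 Proof of Theorem 1

Let $P$ minimize $D+\Pi_{\alpha/2}$. Comparison with uniform tables gives $D\le Cn$. By (13), $\mathrm{KL}(\hat p\|\tilde p)\le(D+C)/n$. Since $\hat p\ge\delta$, it follows that $\tilde p\ge c$. Pinsker's inequality gives $\|\hat p-\tilde p\|\le C\sqrt{(1+D)/n}$.

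For a small constant $\eta>0$, put

$$\rho_r=\frac{\eta}{(1+D)\sqrt{1+n_r}},\qquad \mathcal U=\{\omega:\|\omega_r-\tilde\omega_r\|\le\rho_r\text{ for all }r\}.$$

By (14), $\tilde P(r)\le\tilde P(r)^{1/2}\le C\sqrt{(1+n_r)(1+D)/n}$. Thus (1) gives $\|p_\omega-\tilde p\|\le C\eta/\sqrt{n(1+D)}$ on $\mathcal U$. Choose $\eta$ so that $t=p_\omega/\tilde p-1$ satisfies $|t|\le1/2$ there. Then

$$\mathrm{KL}(\hat p\|p_\omega)-\mathrm{KL}(\hat p\|\tilde p)\le-\sum(\hat p-\tilde p)t+\sum\hat p\,t^2\le C/n.$$

The likelihood on $\mathcal U$ is therefore at least $\exp(-n\hat H-D-C)$.

To bound the prior mass of $\mathcal U$, raise each entry $\tilde\omega_e$ with $e\ne e_r$ by an amount in $[0,\rho_r/(2T_r)]$, and compensate at $e_r$. For small $\eta$, this produces points of $\mathcal U$. At these points,

$$\omega_e\le \exp(-\Lambda_e)+(1+n_r)^{-1/2}\le2\exp(-\Lambda_e/2).$$

By (A2), $\omega_e^{\alpha_e-1}\ge c\exp\{(1-\alpha_e)\Lambda_e/2\}$. Consequently,

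$$\varphi_\alpha(\mathcal U)\ge c\prod_r\rho_r^{T_r-1}\prod_e\exp\{(1-\alpha_e)\Lambda_e/2\}\ge c'(1+D)^{-d}\exp(-\Pi_{\alpha/2}).$$

Lemma 2 now gives $F_\alpha\le\overline F_{\alpha/2}+d\log(1+D)+C$. Finally, (12) and Lemma 2 give $D\le\overline F_{\alpha/2}-n\hat H+C$, and $\overline F_{\alpha/2}\ge F_{\alpha/2}\ge n\hat H$. □

### 6.3 Proof of Theorem 2

*Upper bound in (5).* Let $\omega^0$ attain $\kappa_\alpha$, and take $P(x,z)=\hat p(x)P_{\omega^0}(z|x)$. By (3), $D(P)\le C\chi_n$.

If $\hat p\ge p_0/2$, then $P\asymp P_{\omega^0}$, so $\Pi_{\alpha/2}(P)=\frac12\kappa_\alpha\log n+O(1)$. Otherwise $\chi_n\ge cn$, which absorbs all terms of order $\log(1+n)$. In both cases Lemma 2 gives the bound.

*Lower bound in (5).* For each $\omega'$ with $p_{\omega'}=p_0$, consider the open set of joint laws $P$ such that $P(e)>P_{\omega'}(e)/2$ whenever $P_{\omega'}(e)>0$.

On this set, examine (12) in a row reachable under $\omega'$. The expression in braces is at least $\log n-C$ if $\omega'_e>0$, and at least $\alpha_e\log n-C$ otherwise. Omitting $e_r$ removes at most $\log(1+n)$. The other rows contribute nonnegative amounts. Hence

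$$\Pi_{\alpha/2}(P)\ge\tfrac12\kappa_\alpha\log n-C.$$

Finitely many of these open sets cover the compact set $\{P_{\omega'}:p_{\omega'}=p_0\}$. Outside their union, compactness gives $\min_\omega\|P-P_\omega\|+\|\hat p-p_0\|\ge c$. Pinsker's inequality then gives $D+\chi_n\ge cn$, while $\Pi_{\alpha/2}\ge-C$. In every case,

$$D+\Pi_{\alpha/2}\ge\tfrac12\kappa_\alpha\log n-C\chi_n.$$

Lemma 2 and (3) complete the proof of (5).

*Proof of (6).* Restrict only the rows reachable under $\omega^0$. By (1) and (2),

$$V(\epsilon)\ge c\,\epsilon^{\kappa_\alpha}\qquad(0<\epsilon\le1).\tag{15}$$

This estimate does not use (A2). Lemma 1 and (5) now give (6).

*Proof of (7).* Fix any $P$ and put $\Lambda=\sum_e\Lambda_e$. Every configuration has $\tilde P$-probability at least $\prod_e\tilde\omega_e\ge c\exp(-\Lambda)$. By (14), every entry therefore satisfies

$$\log(1+n_e)\ge\log n-\Lambda-\log(1+D)-C.$$

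Insert this into the $d$ summands of (12), and use $D-\frac d2\log(1+D)\ge-C$. We obtain

$$D+\Pi_{\alpha/2}\ge\frac d2(\log n-\Lambda)-C.$$

Since $\Pi_\alpha-\Pi_{\alpha/2}=\frac12\sum_e\alpha_e\Lambda_e\ge\theta d\Lambda/2$, it follows that

$$D+\Pi_\alpha\ge(1-\theta)(D+\Pi_{\alpha/2})+\theta\,\frac d2\log n-C.$$

By (3), $F_{\rm BIC}=n\hat H+\frac d2\log n+O(\chi_n)$. Minimizing over $P$ and using (6) gives

$$\overline F_\alpha-F_\alpha\ge\theta(F_{\rm BIC}-F_\alpha)-C\chi_n.$$

Finally, (A2) implies $\kappa_\alpha\le d$, so $F_{\rm BIC}-F_\alpha\ge-C\chi_n$ by (15) and Lemma 1. We may thus insert the absolute value. □

## 7 Proof of Theorem 3

The task is to bound $V(\epsilon)$ from above. The set $\{\omega:p_\omega=p_0\}$ can have many singular branches, and we do not classify them. We show that the core behaves as if it were observed, up to the weight of its surplus configurations. We then show that a large surplus weight requires an unlikely choice of indicator tables. Averaging over the true indicator tables combines the two estimates.

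### 7.1 Recovering the true components

The true law depends on $b^*$ only through its reachable rows. Denote these by $\beta$, a parameter of dimension $d_b=\sum_gR_gM_g$, and denote the true law by $p^*_\beta$.

Consider one block and drop the index $g$. Under any parameter, the law $q$ of its indicators is a mixture of product laws with weights $w_z=P_a(Z=z)$. Write $q^*_\beta$ for the true mixture, which has $R$ components. For a mixture, let $W$ be the diagonal matrix of weights, and let the columns of $U_i$ be the laws of $x_{A_i}$ in its components.

Fix $j_0\in J_1$. Call a strictly positive $\beta$ *regular* if, in every block, $U_1$ and $U_2$ have rank $R$ and the $R$ probabilities of $x_{j_0}=1$ are distinct. Almost every $\beta$ is regular. Indeed, suitable minors of $U_i$ are nonzero polynomials, as one sees by taking the columns to be distinct point masses.

Fix a regular $\beta^0$. Select $R$ configurations of each $A_i$ such that the corresponding submatrix $\tilde U_i$ is invertible at $\beta^0$. For any array $q$, let $B(q)$ be the $R\times R$ matrix of marginals $q(x_{A_1},x_{A_2})$ on the selected configurations.

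The next lemma is the eigenvalue method of Anderson (1954), with variables grouped as in Allman et al. (2009).

**Lemma 3** *There are a closed ball $\mathcal N$ around $q^*_{\beta^0}$, on which $B$ is invertible, and a Lipschitz map $\Psi$ on $\mathcal N$ with the following property. If $q\in\mathcal N$ is a mixture of $R$ product laws, then $\Psi(q)$ lists these laws in some order.*

*Proof* Define $B'(q)$ like $B(q)$, with the additional event $x_{j_0}=1$. Define $\hat B(q)$ like $B(q)$, but using all configurations of $A_1$.

For a mixture with $R$ components, $B=\tilde U_1W\tilde U_2^{\top}$. If $B$ is invertible, so are its three factors, and

$$B'B^{-1}=\tilde U_1\Delta\tilde U_1^{-1},\qquad\hat BB^{-1}=U_1\tilde U_1^{-1},$$

where the diagonal matrix $\Delta$ contains the probabilities of $x_{j_0}=1$.

At $q^*_{\beta^0}$ the eigenvalues are real and simple. Nearby, $B'B^{-1}$ therefore has a smoothly varying matrix $E$ of eigenvectors. Normalizing the columns of $\hat BB^{-1}E$ to have sum one recovers $U_1$, up to order.

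Now apply $\tilde U_1^{-1}$ to $q$, restricted to the selected configurations of $A_1$. For each component, this gives its weight times the law of the remaining indicators. All these operations, and the final normalization, are smooth near $q^*_{\beta^0}$. □

Choose a small closed ball $\mathcal B$ around $\beta^0$. We may assume that, for $\beta\in\mathcal B$ and every block, $q^*_\beta$ lies in the interior of $\mathcal N$ and $\Psi$ lists its components in a fixed order. Then

$$\|\beta-\beta'\|\le C\|p^*_\beta-p^*_{\beta'}\|\qquad(\beta,\beta'\in\mathcal B).\tag{16}$$

The constants in the next two lemmas are uniform in $a$, $b$, $\beta\in\mathcal B$ and $\epsilon\in(0,1]$.

### 7.2 Reading the core

Let $\tau_g=\tau_g(a)$ be the $(R_g+1)$th largest weight in block $g$. Put $\tau_g=0$ if $G_g$ has only $R_g$ configurations.

**Lemma 4** *Suppose that $\|p_{(a,b)}-p^*_\beta\|\le\epsilon$ for some $\beta\in\mathcal B$. Then there are permutations $\sigma_g$ such that, for every set $\mathcal H$ of blocks,*

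$$\big\|\mathrm{Law}_a\big(Y,(\sigma_gZ_g)_{g\in\mathcal H}\big)-\mathrm{Law}_{a^*}\big(Y,(Z_g)_{g\in\mathcal H}\big)\big\|\le C\Big(\epsilon+\sum_{g\in\mathcal H}\tau_g\Big).\tag{17}$$

*Proof* In one block, define a linear map $h$ on measures on the configurations of $A_1$ as follows. Restrict to the selected configurations, apply the inverse of $\tilde U_1$ at $\beta$, and pad with zeros. For every truly used $z$, this sends the true law of $x_{A_1}$ given $z$ to the point mass $\delta_z$. The norm of $h$ is bounded on $\mathcal B$.

Let $u_z$ be the law of $x_{A_1}$ given $z$ under $b$. We claim that, for some permutation $\sigma$,

$$\sum_zw_z\|hu_z-\delta_{\sigma z}\|\le C(\epsilon+\tau).\tag{18}$$

The left side is bounded, so we may assume that $\epsilon+\tau$ is below a small constant. Keep the $R$ heaviest components and renormalize. The resulting mixture is within $C(\epsilon+\tau)$ of $q^*_\beta$, and so lies in $\mathcal N$. By Lemma 3, its components match the true ones to within $C(\epsilon+\tau)$. Extend this matching to a permutation $\sigma$. The discarded components have total weight at most $C\tau$, which proves (18).

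Apply $\mathrm{id}\otimes\bigotimes_{g\in\mathcal H}h_g$ to the joint law of $Y$ and the sets $A_1$ of the blocks in $\mathcal H$. For the true law, the result is the second law in (17). For $(a,b)$, conditional independence of the indicators gives

$$E_a\Big[\delta_Y\otimes\bigotimes_{g\in\mathcal H}h_gu_{Z_g}\Big].$$

These two results differ by at most $C\epsilon$. Replace the factors $h_gu_{Z_g}$ by $\delta_{\sigma_gZ_g}$ one at a time, and use (18). □

### 7.3 The cost of a surplus configuration

Let $\mathcal E_g$ be the event that the law $q$ of block $g$ is within $\epsilon$ of $q^*_\beta$ for some $\beta\in\mathcal B$.

**Lemma 5** *For every $s_g\in(0,c_g)$, there is a constant $C$ such that, for every $a$,*

$$\varphi_\alpha(\mathcal E_g\mid a)\le C\Big(\frac\epsilon{\epsilon+\tau_g}\Big)^{s_g}.$$

*Proof* We may assume that $\tau>\epsilon$ and that $\epsilon$ is small enough for $\mathcal E_g$ to imply $q\in\mathcal N$. Otherwise the ratio on the right is bounded below. Let $L$ be the number of configurations of $G_g$. The matrices $\tilde U_i$ now have size $R\times L$.

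Condition on the tables of $A_1$ and $A_2$. They determine $B=\tilde U_1W\tilde U_2^\top$. If $B$ is singular, the event is empty. Otherwise put

$$\Gamma=W-W\tilde U_2^\top B^{-1}\tilde U_1W.$$

Since $W-\Gamma$ has rank at most $R$, it annihilates a nonzero vector supported on the $R+1$ heaviest configurations. The Euclidean operator norm of $\Gamma$ is therefore at least $\tau$. Choose $z,z'$ with $|\Gamma_{zz'}|\ge\tau/L$.

Take a state $l$ of an indicator $j\in J_1$ and a state $l'$ of an indicator $j'\in J_2$. Let $f,f'\in\mathbb R^L$ contain their conditional probabilities given the $L$ configurations. Border $B(q)$ by a row for the event $x_j=l$ and a column for the event $x_{j'}=l'$. The Schur complement of $B$ in this matrix is $f^\top\Gamma f'$.

This Schur complement is a Lipschitz function of $q\in\mathcal N$. It vanishes at every $q^*_\beta$, where the bordered matrix has rank $R$. Hence $\mathcal E_g$ implies

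$$|f^\top\Gamma f'|\le C\epsilon\qquad\text{for all }(j,l),(j',l').\tag{19}$$

Condition further on all rows of $J_1$ except those for $z$, and on all rows of $J_2$ except those for $z'$. With $t=f_z$ and $t'=f'_{z'}$, inequality (19) gives

$$|tt'+k_1t+k_2t'+k_3|\le\zeta,\qquad\zeta=C\epsilon/\tau,\tag{20}$$

where the $k_i$ depend only on the conditioned variables.

Split each remaining simplex into pieces according to its largest coordinate, and eliminate that coordinate. On each product of pieces, the law of the other coordinates is dominated by a constant times a product of copies of $\mu(dt)=t^{\theta_g-1}dt$ on $[0,1]$. There are $M(J_1)$ such coordinates on one side and $M(J_2)$ on the other. Form $m=\min_iM(J_i)$ disjoint pairs with one coordinate from each side.

Because $\theta_g\le1$, an interval of length $\ell$ has $\mu$-mass at most $\ell^{\theta_g}/\theta_g$. For $0<s<\theta_g$, the $\mu\otimes\mu$-mass of (20) is thus at most

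$$C\int\min\Big\{1,\frac\zeta{|t+k_2|}\Big\}^{\theta_g}\mu(dt)\le C\zeta^s\int|t+k_2|^{-s}\mu(dt)\le C'\zeta^s.$$

The interval bound makes the last constant independent of the $k_i$. Multiply over the $m$ pairs, sum over the pieces, and take $s=s_g/m$. □

### 7.4 Integrating over the core

Let $\mathcal E$ be the event that $\|p_{(a,b)}-p^*_\beta\|\le\epsilon$ for some $\beta\in\mathcal B$. Let $\mathcal A$ be the set of $a$ that satisfy the conclusion of Lemma 4. This set depends on neither $b$ nor $\beta$. Given $a$, the events $\mathcal E_g$ are independent. Therefore

$$\varphi_\alpha(\mathcal E)\le C\int_{\mathcal A}\prod_g\Big(\frac\epsilon{\epsilon+\tau_g(a)}\Big)^{s_g}\varphi_\alpha(da).\tag{21}$$

We show that

$$\varphi_\alpha(\mathcal E)\le C\epsilon^\gamma.\tag{22}$$

First fix a core parameter $a'$. Suppose that, for each core node $v$, the joint laws of $v$ and its parents under $a$ and $a'$ differ by at most $\delta_v$. Then $P_{a'}(r)\|a_r-a'_r\|\le2\delta_v$ for every row $r$ of $v$. By (2) and independence of the rows, the prior mass of all such $a$ is at most

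$$C\prod_v\min(1,\delta_v)^{\kappa_{\alpha,v}(a')}.\tag{23}$$

There are finitely many families $\sigma=(\sigma_g)$, and we treat each separately.

*Case (a).* Take all $s_g$ equal to some $s\in(\gamma,\min_gc_g)$. For $k\ge0$, consider the part of $\mathcal A$ where

$$2^k\epsilon\le\epsilon+\max_g\tau_g<2^{k+1}\epsilon.$$

Here the integrand in (21) is at most $2^{-ks}$. With $\mathcal H$ the set of all blocks, the distance in (17) is at most $C2^k\epsilon$.

Suppose that (8) has a solution $a'$ for this $\sigma$. The tuple $(Y,(\sigma_gZ_g)_g)$ determines the core configuration, so $\|P_a-P_{a'}\|\le C2^k\epsilon$. By (23), the mass of this part is at most $C(2^k\epsilon)^\gamma$.

If (8) has no solution, compactness bounds the distance in (17) below by a positive constant. The part is then empty unless $2^k\epsilon\ge c$, so the same mass bound holds. Summing $2^{-ks}(2^k\epsilon)^\gamma$ over $k$ proves (22).

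*Case (b).* Take $s_g\in(\gamma_g,c_g)$. Each $\sigma$ permutes the states of individual hidden nodes, so (8) has a solution $a'$. Consider the part of $\mathcal A$ where

$$2^{k_g}\epsilon\le\epsilon+\tau_g<2^{k_g+1}\epsilon\qquad\text{for all }g.$$

Let $\mathcal H_v$ be the set of hidden nodes among $v$ and its parents. By (17), we may use (23) with $\delta_v=C\epsilon\prod_{g\in\mathcal H_v}2^{k_g}$. The mass of this part is then at most $C\epsilon^\gamma\prod_g2^{k_g\gamma_g}$. The integrand is at most $\prod_g2^{-k_gs_g}$. Summing over all $k_g\ge0$ proves (22).

### 7.5 Completion of the proof

Write $V_\beta$ for the volume function of $p^*_\beta$. By (16), for fixed $\omega$ the set of $\beta\in\mathcal B$ with $\|p_\omega-p^*_\beta\|\le\epsilon$ has Lebesgue measure at most $C\epsilon^{d_b}$. It is empty unless $\omega\in\mathcal E$. Fubini's theorem and (22) give

$$\int_{\mathcal B}V_\beta(\epsilon)\,d\beta\le C\epsilon^{d_b+\gamma}.$$

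By Fatou's lemma, $\liminf_{\epsilon\to0}\epsilon^{-d_b-\gamma}V_\beta(\epsilon)$ is finite for almost every $\beta\in\mathcal B$. In view of (4), this implies

$$V_\beta(\epsilon)\le C_\beta\,\epsilon^{d_b+\gamma}\qquad(0<\epsilon\le1).\tag{24}$$

Countably many such balls cover the regular parameters, so (24) holds for almost every $\beta$.

Comparing (24) with (15) gives $\kappa_\alpha\ge d_b+\gamma$. Conversely, take a relabelling $a'$ of cost $\gamma$, and give each indicator the rows $b'(\cdot|z)=b^*(\cdot|\sigma_gz)$. By (8), the parameter $(a',b')$ realizes $p_0$, and its cost is $d_b+\gamma$.

Hence $\kappa_\alpha=d_b+\gamma$ and $V(\epsilon)\asymp\epsilon^{\kappa_\alpha}$. Lemma 1 gives (9). Under (A2), (5) then gives (10). □

### 7.6 Proofs of the corollaries

*Corollary 1.* Every table has at most $T^{K+1}$ parameters, and every parent set has at most $T^K$ configurations. We can therefore choose $0=t_0<t_1<\cdots$, depending only on $K,T,\alpha_0$, with the following property. A block with more than $t_{i+1}$ leaves satisfies (A3)(a) whenever the core has at most $K+2^Kt_i$ nodes.

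Sort the attached leaves by parent set into at most $2^K$ classes. For some $i\le2^K$, no class has size in $(t_i,t_{i+1}]$. Use the larger classes as blocks and put the other leaves in the core. If $N_0>2^Kt_{2^K}$, every hidden node is a parent of some block. Apply Theorem 3 for each positive choice of the leaf tables in the core, and then Fubini's theorem. □

*Corollary 2.* Relabellings permute the states of individual nodes and so preserve the cost. Node $v$ has $\prod_{u\in\mathrm{pa}(v)}S_u$ reachable rows, each of cost $S_v-1+\alpha_v(T_v-S_v)$. □

*Corollary 3.* A relabelling that uses $u_k$ states of node $k$ costs

$$\phi_0\sum_k(T_k-1)+(1-\phi_0)\sum_k(u_k-1)\le\sum_k(T_k-1).$$

Thus (A3)(a) holds. For a fixed permutation and fixed supports, (8) expresses $a^*$ as a polynomial function of $\sum_k(u_k-1)$ free parameters. Hence the $a^*$ that admit a relabelling with $\sum_k(u_k-1)<\sum_k(S_k-1)$ form a null set. For all other $a^*$, the minimum cost is attained at $u_k=S_k$. □

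## 8 Discussion

### 8.1 Comparison to the earlier bounds

For $\phi_0\le1$, the coefficient in the bound of Watanabe et al. (2009) is

$$\nu(\phi_0)=\frac12\Big\{MR+\sum_k(S_k-1)\Big\}+\phi_0\sum_k(T_k-S_k).$$

The bound of Yamazaki and Watanabe (2003) is $\nu(1)$. Under the conditions of Corollary 3, the actual learning coefficient is $\nu(\phi_0/2)$. The variational formula thus gives the exact Bayesian answer when it is evaluated at half the hyperparameter.

The agreement of the two earlier bounds does not reflect a bounded gap. Under (A1) and the uniform prior, any redundant state gives $\kappa_\alpha<d$. By (5)–(7), the Kullback information from the variational posterior to the Bayesian posterior then grows at least like a positive multiple of $\log n$.

The experimental network of Watanabe et al. (2009) has four observed nodes with four states each, and two binary hidden nodes of which one is redundant. With the uniform prior it satisfies the conditions of Corollary 3. For generic true tables $\lambda=13$, whereas $\nu(1)=13.5$ and $d/2=25$.

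### 8.2 Effect of hyperparameters

The factor of two comes from two different scales. The observed data tolerate an entry of size $n^{-1/2}$ in place of a zero, and this range has prior mass of order $n^{-\alpha_e/2}$. Variational learning treats its imputed counts as data. A zero count confines the entry to size $n^{-1}$, with mass $n^{-\alpha_e}$. The substance of Theorem 3 is that no other singularity contributes mass of larger order.

The difference can change the selected model. Take a true network with two independent binary hidden nodes, each with a sufficiently large generic block. Let it have $d^*$ parameters, and set all hyperparameters to $1/4$. Candidate A adds three states to one hidden node, and candidate B adds an edge between the hidden nodes. Twice the coefficient of $\log n$ is as follows.

| Score | A | B |
|---|---|---|
| $F_\alpha$ and $\overline F_{\alpha/2}$ | $d^*+3/4$ | $d^*+1$ |
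| $\overline F_\alpha$ | $d^*+3/2$ | $d^*+1$ |

With probability tending to one, Bayes and the halved variational score prefer A, while the unmodified score prefers B.

For the uniform prior, $\Pi_{\alpha/2}$ reduces to $\sum_r\frac12(T_r-1)\log(1+n_r)$. This is essentially the penalty of the factorized information criterion of Fujimaki and Morinaga (2012).

### 8.3 Limits of the conditions

*Hyperparameters above one.* Take two binary hidden nodes joined by an edge, each with a large generic block. Let all hyperparameters equal $\alpha>1$. Suppose that $a^*$ has exactly one zero, located in the table of the child. By (9), the Bayesian coefficient is $d/2+(\alpha-1)/2$.

Replace the zero by $n^{-1/2}$ to obtain a parameter $\omega$, and use $P=\hat p(x)P_\omega(z|x)$ in Lemma 2. This bounds the coefficient of $\overline F_{\alpha/2}$ by $d/2+(\alpha-1)/4$. Both (6) and (10) fail, so the constant one in (A2) is sharp.

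*Too few indicators.* Take one binary hidden node, two binary indicators, the uniform prior and a true distribution with one class. Then $c_g=\gamma=1$ and $\kappa_\alpha=3$. The Bayesian penalty is $\frac32\log n-2\log\log n$ (Rusakov and Geiger 2005). The strict inequality in (A3) therefore cannot be weakened to a non-strict one.

*Exceptional tables.* Take two classes, the uniform prior and $N\ge3$ binary indicators, exactly two of which depend on the class. Rusakov and Geiger (2005) found the coefficient $(2N-1)/2$, whereas $\kappa_\alpha=2N+1$. Some null set of true tables must thus be excluded.

### 8.4 Utility of the results and future work

The correction requires only a change of input to existing variational algorithms. As in earlier analyses, the theorems concern the global minimum of the objective, which an iterative algorithm may miss. They compare free energies, and they do not assert that the resulting variational posterior is close to the Bayesian posterior.

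The constant in (10) depends on the true distribution, and we claim no uniformity as a used state becomes rare. Networks with hidden nodes that have no observed children are covered by Theorems 1 and 2, but not by Theorem 3. Extending (10) to such networks is a natural next problem.

## 9 Conclusion

For discrete networks with hyperparameters at most one and a positive realizable truth, the usual variational free energy has bounded error only when the BIC does. If the hidden nodes have enough indicators with generic tables, halving the hyperparameters gives bounded error for any core graph and any true core tables. The common logarithmic coefficient is an explicit count over the reachable rows of the network.
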